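# Non-Stationary RL from Stationary Guarantees Alone: Optimal Dynamic Regret with Arbitrary Contexts and No Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) in an environment that changes in an unknown way, with initial states or contexts chosen by an oblivious adversary. We propose Challenge-Restart, a reduction that converts any stationary learning algorithm into a non-stationary one and uses nothing about it except its regret bound. Its dynamic regret is within logarithmic factors of the bound attained by the best restart schedule in hindsight. In particular, every model class with stationary regret $C\sqrt M$ over $M$ episodes admits dynamic regret
$$\widetilde O\Big(C\sqrt M+C\min\big\{\sqrt{LM},\ \Delta_{\rm Hel}^{1/3}M^{2/3},\ \Delta_{\rm TV}^{1/4}M^{3/4}\big\}\Big).$$
Here $L$ is the number of stationary pieces, and $\Delta_{\rm Hel}$ and $\Delta_{\rm TV}$ measure drift in Hellinger and total variation distance. None of the three is known to the agent. We prove matching lower bounds for all three rates, including the exponent $3/4$. As applications, we obtain parameter-free $M^{2/3}$ regret for tabular and linear MDPs with arbitrary initial states. We also obtain the minimax rate $\widetilde O(d^{2/3}\Delta^{1/3}M^{2/3})$ for linear bandits with arbitrary action sets and an unknown budget $\Delta$.

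## 1. Introduction

Most of RL theory assumes a fixed environment. In pricing, inventory control and multi-agent systems, the environment moves, and the agent must decide when its data have become obsolete. Mao et al. (2020) showed that periodic restarts of Q-learning give nearly optimal dynamic regret in tabular MDPs. Their period depends on the variation budget, and their parameter-free variant pays an extra $M^{3/4}$.

Wei and Luo (2021) removed this loss in many problems with a reduction called MASTER. It leaves two obstacles to a general theory.

- **Contexts.** MASTER compares rewards earned at different times, so it counts a change of initial state, customer or action set as a change of the environment. With arbitrary contexts, its bounds can be linear even when the model is fixed. This excludes the setting of Mao et al., where an oblivious adversary chooses the initial states, and the standard setting of linear contextual bandits.
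- **A separate analysis for each algorithm.** The base algorithm must output optimistic value estimates, and its analysis must be redone in slowly drifting environments.

We ask whether stationary learnability is enough by itself, and we show that it is.

| Setting | Algorithm | Regret | Arbitrary contexts | Needs budget |
|---|---|---|---|---|
| Tabular MDPs | RestartQ-UCB (Mao et al.) | $\Delta^{1/3}M^{2/3}$ | yes | yes |
| Tabular MDPs | Double-Restart (Mao et al.) | $\Delta^{1/3}M^{2/3}+M^{3/4}$ | yes | no |
| Tabular and linear MDPs, linear bandits | MASTER | $\min\{\sqrt{LM},\Delta^{1/3}M^{2/3}\}$ | no | no |
| Tabular and linear MDPs, linear bandits | **This paper** | $\min\{\sqrt{LM},\Delta^{1/3}M^{2/3}\}$ | yes | no |
| Any class with $\sqrt M$ stationary regret | **This paper** (tight) | $\min\{\sqrt{LM},\Delta_{\rm Hel}^{1/3}M^{2/3},\Delta_{\rm TV}^{1/4}M^{3/4}\}$ | yes | no |

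*Table 1. Dynamic regret, omitting logarithms, problem dimensions and an additive $\sqrt M$. Here $\Delta$ is the usual variation budget of each setting.*

**Main Contributions.**

1. We give a reduction that competes with the best restart schedule of an arbitrary base algorithm (Theorem 1). It stores $O(\log M)$ instances and calls one per episode. An efficient or model-free base algorithm therefore stays so.
2. We derive dynamic regret bounds for every model class from a stationary guarantee alone (Theorem 2).
3. We show that the switching bound is tight for each class whose stationary rate is tight (Theorem 4). The drift bounds are tight in the worst case over classes (Theorem 5). In particular, the familiar $M^{2/3}$ rate is not universal under total variation drift.
4. We obtain parameter-free bounds for MDPs and contextual bandits with arbitrary initial states, contexts and action sets.

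**Related Works.** Non-stationary MDPs were studied by Jaksch et al. (2010), Ortner et al. (2019) and Cheung et al. (2020). The closest work to ours is Wei and Luo (2021). Our random multi-scale schedule descends from theirs, and from Auer et al. (2019) and Chen et al. (2019), whose contexts are stochastic. Suk and Kpotufe (2022) proved bounds that sum over phases for multi-armed bandits. Discarding a learner that falls behind its claimed bound is an idea from regret balancing (Pacchiano et al. 2020).

For linear bandits, Cheung et al. (2019) proved the lower bound $\Omega(d^{2/3}\Delta^{1/3}M^{2/3})$. With changing action sets, the corrected analyses of sliding windows and discounting give $M^{3/4}$ (Zhao and Zhang 2021, Wang et al. 2026). Hu et al. (2026) cut the horizon into blocks and treat each as a misspecified stationary problem. We know of no earlier algorithm that attains $M^{2/3}$ for arbitrary action sets without knowing $\Delta$.

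Switching regret in adversarial multi-armed bandits was studied by Zhang (2026) for oblivious adversaries. For adaptive adversaries, Marinov and Zimmert (2021) showed that adaptation to the number of switches has a price. Our base algorithm needs no adversarial guarantee. This matters in RL, where adversarial transitions force regret exponential in the episode length (Tian et al. 2021).

**Outline.** Section 2 gives the model, and Sections 3 and 4 present and analyze the algorithm. Section 5 treats unknown variation budgets, and Section 6 gives lower bounds. Sections 7 and 8 contain applications, and Section 9 concludes. Proofs are in the appendices.

## 2. Preliminaries

**Model.** A *model* $E$ assigns a feedback distribution $E(x,\pi)$ to each context $x$ and each policy $\pi$ available at $x$. The feedback includes a return $Y\in[0,1]$. A sequence $(E_m,x_m)_{m\in[M]}$ is fixed before the interaction. In episode $m$, the agent sees $x_m$, chooses $\pi_m$, and receives a fresh draw from $E_m(x_m,\pi_m)$.

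In an MDP with horizon $H$, the context is the initial state, the feedback is the trajectory, and $Y$ is the total reward divided by $H$. In a contextual bandit, the context may include the action set.

**Dynamic Regret.** Let $f_m(\pi)$ be the mean return under $E_m(x_m,\pi)$. Define
$$f_m^\star=\sup_\pi f_m(\pi),\qquad \mathrm{gap}_m(\pi)=f_m^\star-f_m(\pi)\in[0,1],\qquad \mathcal R=\sum_{m=1}^M\mathrm{gap}_m(\pi_m).$$

**Variation.** Let $L=1+|\{m:E_{m+1}\ne E_m\}|$. Changes of context are never counted. For a pseudometric $\rho$ on $[M]$ and $p\ge0$, the *$p$-variation* is
$$\Delta^{(p)}(\rho)=\max_{m_0<m_1<\dots<m_k}\ \sum_{i=1}^k\rho(m_{i-1},m_i)^p,\qquad\text{with }0^0=0.$$
The *radius* of an interval $I$ is $\max_{m\in I}\rho(\min I,m)$.

Write $D_{\rm Hel}^2(P,P')=1-\int\sqrt{dP\,dP'}$, so that $D_{\rm Hel}^2\le D_{\rm TV}\le\sqrt2D_{\rm Hel}$. Put
$$\rho_{\rm Hel}(m,m')=\sup_{x,\pi}D_{\rm Hel}\big(E_m(x,\pi),E_{m'}(x,\pi)\big),$$
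and define $\rho_{\rm TV}$ likewise. Let $\Delta_{\rm Hel}=\sum_m\rho_{\rm Hel}(m,m+1)$ and $\Delta_{\rm TV}=\sum_m\rho_{\rm TV}(m,m+1)$. The triangle inequality gives
$$\Delta^{(0)}(\rho_{\rm Hel})\le L-1,\qquad\Delta^{(1)}(\rho_{\rm Hel})=\Delta_{\rm Hel},\qquad\Delta^{(2)}(\rho_{\rm Hel})\le\Delta_{\rm TV}.\tag{1}$$

**Base Algorithm.** We are given an algorithm $\mathsf A_n$ for each horizon $n\le2M$ that is a power of two. An *instance* of $\mathsf A_n$ has its own random seed and its own record of episodes. Its recommendation is a function of the seed, the record and the current context.

A *rate* is a function $\psi$ on $[1,\infty)$ such that $\psi(1)\ge1$, $\psi(n)/\sqrt n$ is nondecreasing, and $\psi(n)/n$ is nonincreasing. An example is $Cn^a$ with $C\ge1$ and $a\in[1/2,1]$. Every rate is increasing, subadditive and at least $\sqrt n$. We set $\psi(0)=0$.

**Definition 1.** An interval $I\subseteq[M]$ is *tame* if the following holds for every $n$ and every $U\subseteq I$ that lies within $n$ consecutive episodes. When run on the episodes of $U$ alone, $\mathsf A_n$ has regret at most $\psi(n)$ with probability at least $3/4$.

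Single episodes are tame, so a partition of $[M]$ into tame intervals always exists. The agent does not know which intervals are tame.

## 3. Algorithm: Challenge-Restart

For $\delta\in(0,1)$, set
$$\iota=\ln\frac{8M}{\delta},\qquad q=\lfloor\log_2M\rfloor+3,\qquad J=\Big\lceil\log_2\frac{2M}{\delta}\Big\rceil,\qquad b(n)=8\sqrt\iota\,\psi(n).$$

**Algorithm 1 (Challenge-Restart).** Set $N\leftarrow1$ and $F\leftarrow0$. Until episode $M$ has been played, run Trial$(N)$ and update as follows.

- If the trial is completed, set $N\leftarrow2N$ and $F\leftarrow0$.
- If it is upset, set $F\leftarrow F+1$. If now $F=J$, *reset* $N\leftarrow1$ and $F\leftarrow0$.

**Trial$(N)$.**

1. Let $W$ be the next $N$ episodes. For each level $j=0,\dots,\log_2N$, cut $W$ into consecutive *blocks* of length $2^j$. Activate each block $B$ independently with probability
$$\alpha(|B|)=\frac{\psi(|B|)}{8q\,\psi(N)}.$$
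2. Start a fresh instance of $\mathsf A_N$, the *incumbent*. When an active block $B$ begins, start a fresh instance of $\mathsf A_{|B|}$, its *challenger*, with score $D_B=0$.
3. In each episode, draw a label $\sigma$ uniformly from the $q$ values $\{\star,0,\dots,q-2\}$.
   - If $\sigma=\star$, the incumbent plays and records the episode. Subtract $Y$ from the score of every live challenger.
   - If $\sigma=j$ and the current level-$j$ block has a live challenger, that challenger plays and records the episode. Add $Y$ to its score.
   - Otherwise, play the incumbent's recommendation and record nothing.
4. After each episode, if a live challenger has $D_B>b(|B|)$, stop: the trial is *upset*. Otherwise, discard each challenger that has $D_B<-b(|B|)$ or whose block has ended. The trial is *completed* if $W$ ends without an upset.

We always have $N\le2M$, so every level has a label.

The design rests on three observations. First, a challenger and the incumbent receive random shares of the same period. The unknown values $f_m^\star$ therefore cancel in the score, however the contexts move.

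Second, a losing challenger is discarded. In any environment, it can cost only $O(b(|B|))$ more than the incumbent.

Third, a challenger of length $n$ detects about $b(n)$ of incumbent regret, and it is activated with probability proportional to $b(n)$. The chance of an upset per unit of regret is thus the same at every scale. An incumbent that meets its bound is likely to survive, while one that greatly exceeds it is likely to be caught.

## 4. Analysis

**Theorem 1.** There is an absolute constant $c$ with the following property. For every base algorithm, rate $\psi$ and sequence $(E_m,x_m)$, with probability at least $1-\delta$, Challenge-Restart satisfies
$$\mathcal R\le c\,\iota^{9/2}\min_{I_1,\dots,I_k}\ \sum_{i=1}^k\psi(|I_i|).$$
The minimum is over all partitions of $[M]$ into tame intervals.

The sum is the bound available to an oracle that restarts the base algorithm at the start of each $I_i$. The proof uses two lemmas about a single trial. Both hold conditionally on everything before that trial.

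**Lemma 1.** If a trial starts in a tame interval $I$, then it is upset in an episode of $I$ with probability at most $1/2$.

**Lemma 2.** Fix a partition of $[M]$ into tame intervals $I_i$. Let $\mathcal T$ be the set of episodes played by Trial$(N)$. With probability at least $1-4e^{-\iota}$, the regret on $\mathcal T$ is
$$O\Big(\iota^{3/2}\sum_i\psi(|I_i\cap\mathcal T|)+\iota^{7/2}\psi(N)\Big).$$

**Remark 1.** A tame interval may contain large changes, provided they do not hurt the base algorithm. For example, take Exp3 with $A$ arms and $\psi(n)=\widetilde O(\sqrt{An})$. An interval is tame if some arm has total gap $O(\sqrt{A\ell})$ on each subinterval of length $\ell$. Theorem 1 thus recovers the bound of Suk and Kpotufe (2022), up to logarithms.

**Remark 2.** Taking $\delta=1/M$ gives bounds in expectation. A base guarantee $C\sqrt n+C'$ can be replaced by $(C+\sqrt{C'})\sqrt n$, because regret is at most $n$. Rates below $\sqrt n$ do not survive unknown changes in general (Garivier and Moulines 2011).

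## 5. Unknown Variation Budgets

A class $\mathcal E$ has *stationary rate* $\psi_0$ if there are algorithms $\mathsf A_n$ with expected regret at most $\psi_0(n)$ for every fixed $E\in\mathcal E$ and every fixed sequence of at most $n$ contexts.

**Theorem 2.** Let $\mathcal E$ have stationary rate $\psi_0$, and run Challenge-Restart with $\psi=9\psi_0$. For every sequence of models in $\mathcal E$ and contexts, with probability at least $1-\delta$,
$$\mathcal R=\widetilde O\big(L\,\psi_0(M/L)\big).$$
If $\psi_0(n)=C\sqrt n$, then on the same event, for all $p\ge0$,
$$\mathcal R=\widetilde O\Big(C\sqrt M+C\,\Delta^{(p)}(\rho_{\rm Hel})^{\frac1{p+2}}M^{\frac{p+1}{p+2}}\Big).$$

By (1), the cases $p=0,1,2$ give the bound in the abstract. No property of $\mathsf A_n$ outside the stationary problem is used. When the base algorithm is known to tolerate more drift, the bound improves accordingly.

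**Theorem 3.** Let $\rho$ be a pseudometric, $\theta>0$ and $C\ge1$. Suppose that, for every interval $I$ of radius at most $\theta/\sqrt{|I|}$, $\mathsf A_n$ has expected regret at most $C\sqrt n$ on any set of at most $n$ episodes of $I$. Run Challenge-Restart with $\psi(n)=4C\sqrt n$. With probability at least $1-\delta$, for all $p\ge0$,
$$\mathcal R=\widetilde O\Big(C\sqrt M+C\big(\Delta^{(p)}(\rho)/\theta^p\big)^{\frac1{p+2}}M^{\frac{p+1}{p+2}}\Big).$$

## 6. Lower Bounds

Let $\mathfrak R(n)$ be the minimax expected regret of $\mathcal E$ over $n$ episodes, with a fixed model and a worst-case context sequence. Concatenating hard instances gives the following.

**Theorem 4.** For every class $\mathcal E$ and every algorithm, even one that knows $L$, the worst-case expected regret over sequences with at most $L$ pieces is at least $L\,\mathfrak R(\lfloor M/L\rfloor)$.

Suppose $\mathfrak R$ agrees with some rate up to logarithms. Theorems 2 and 4 then show that the minimax dynamic regret is $\widetilde\Theta(L\,\mathfrak R(M/L))$, whether or not $L$ is known.

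**Theorem 5.** For every $M\ge2$ and $C\ge1$, there is a class of MDPs with $H=2$, one initial state and stationary rate $\widetilde O(C\sqrt n)$ for which the following holds. For every $p\ge0$, every $0<v\le M/C^{p+2}$ and every algorithm, some sequence with $\Delta^{(p)}(\rho_{\rm Hel})\le v$ forces
$$\mathbb E\,\mathcal R\ge\tfrac13\,C\,v^{\frac1{p+2}}M^{\frac{p+1}{p+2}}.$$
For $p=0$ the sequence has $L\le v+1$, and for $p=2$ it has $\Delta_{\rm TV}\le v$.

Theorem 2 is therefore tight in $C$, the budget and $M$, up to logarithms. In the hard instance, the rewards and the optimal action never change. The drift only scrambles the information from which the optimal action could be learned.

## 7. Application to Episodic MDPs

In this section regret is not divided by $H$, and the initial states are arbitrary. We use the budget $\Delta=\sum_m\rho(m,m+1)$ of Mao et al., where
$$\rho(m,m')=\sum_{h=1}^H\Big(\sup_{s,a}|r_h^m-r_h^{m'}|(s,a)+\sup_{s,a}\|P_h^m(\cdot|s,a)-P_h^{m'}(\cdot|s,a)\|_1\Big).$$

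Linear MDPs are as in Jin et al. (2020). The features $\phi(s,a)\in\mathbb R^d$ are known, with $\|\phi\|\le1$, and rewards are deterministic and lie in $[0,1]$. For every $V$ with values in $[0,H]$, we have $r_h^m+P_h^mV=\langle\phi,w\rangle$ for some $w$ with $\|w\|\le2H\sqrt d$.

**Corollary 1.** Without knowing $L$ or $\Delta$, Challenge-Restart attains the following with high probability.

(a) In linear MDPs, with LSVI-UCB as the base algorithm, the regret is
$$\widetilde O\Big(\min\big\{d^{3/2}H^2\sqrt{LM},\ d^{7/6}H^2\Delta^{1/3}M^{2/3}+d^{3/2}H^2\sqrt M\big\}\Big).$$

(b) In tabular MDPs with $S$ states, $A$ actions and $T=MH$, with Hoeffding Q-learning as the base algorithm, the regret is
$$\widetilde O\Big(\min\big\{\sqrt{SAH^5LM},\ (SA\Delta)^{1/3}H^{5/3}T^{2/3}+\sqrt{SAH^5M}\big\}\Big).$$

Part (b) is model-free and has no $T^{3/4}$ term. Its dependence on $H$ is that of the Hoeffding version of RestartQ-UCB, which is worse than that of the Freedman version.

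## 8. Application to Contextual Bandits

**Corollary 2.** Without knowing $L$ or $\Delta$, the following bounds hold with high probability.

(a) Let the action sets be arbitrary compact subsets of the unit ball of $\mathbb R^d$. Let rewards lie in $[-1,1]$ with mean $\langle a,\vartheta_m\rangle$, where $\|\vartheta_m\|\le1$, and put $\Delta=\sum_m\|\vartheta_{m+1}-\vartheta_m\|$. The regret is
$$\widetilde O\Big(\min\big\{d\sqrt{LM},\ d^{2/3}\Delta^{1/3}M^{2/3}+d\sqrt M\big\}\Big).$$

(b) Let there be $A$ actions and arbitrary contexts. Let rewards lie in $[0,1]$ with mean functions $\mu_m$ from a known finite class $\mathcal F$, and put $\Delta=\sum_m\|\mu_{m+1}-\mu_m\|_\infty$. The regret is
$$\widetilde O\Big(\sqrt{A\log|\mathcal F|}\,\min\big\{\sqrt{LM},\ \Delta^{1/3}M^{2/3}+\sqrt M\big\}\Big).$$

The drift term in (a) has the order of the lower bound of Cheung et al. (2019) in $d$, $\Delta$ and $M$. The base algorithm for (a) takes time exponential in $d$. Part (b) uses SquareCB, with no new analysis of that algorithm.

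## 9. Concluding Remarks

In episodic problems with oblivious contexts, any stationary regret guarantee yields dynamic regret guarantees without knowledge of the changes. The resulting rates cannot be improved in general.

The reduction needs a known rate $\psi$, separate episodes, and a sequence that does not react to the agent. We have not optimized the logarithmic factors or tested the algorithm empirically. Extending the approach to continuing problems with contexts would require a substitute for the random interleaving of learners.

## Appendix A. Proofs of the Technical Lemmas

### A.1 The virtual run

Condition on everything before the trial. Let $t_0$ and $\tau$ be its first and last episodes. Episodes after $M$ are ignored throughout.

Draw labels for all of $W$, and attach an instance to every block, active or not. Ignoring discards and upsets, let each block's instance play and record all episodes of the block that carry its level as label. Let the incumbent do the same for all episodes of $W$ labeled $\star$. Each episode belongs to at most one instance.

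The real trial is recovered from this *virtual run* by using the activation coins and drawing separate feedback for unrecorded episodes. The incumbent and all live challengers have the same records in both runs. Since $(E_m,x_m)$ is fixed in advance, we have the following property.

**(P)** Given the labels, the activation coins and the virtual runs of all instances are mutually independent. Each such run is a run of the base algorithm on a fixed set of episodes.

Let $g_t$ and $g_t^B$ be the gaps of the recommendations of the incumbent and of the instance of $B$ in episode $t$. Both are determined before the label $\sigma_t$ is drawn. For a set of episodes $U$ and a level-$j$ block $B$, define
$$Z(U)=\sum_{t\in U}\mathbf 1\{\sigma_t=\star\}g_t,\qquad B_t=B\cap[t_0,t],\qquad G_B(t)=\sum_{u\in B_t}\mathbf 1\{\sigma_u=j\}g_u^B.$$

Let $D_B(t)$ be the virtual score after episode $t$. The process $D_B(t)-Z(B_t)+G_B(t)$ has increments
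$$\mathbf 1\{\sigma_t=j\}(Y_t+g_t^B)-\mathbf 1\{\sigma_t=\star\}(Y_t+g_t).$$
They are bounded by $2$ and have conditional mean $f_t^\star/q-f_t^\star/q=0$.

There are at most $4M$ blocks, and $b(n)/2\ge4\sqrt{\iota n}$. By the maximal Azuma–Hoeffding inequality, the event
$$\mathcal G=\Big\{|D_B(t)-Z(B_t)+G_B(t)|\le b(|B|)/2\ \text{ for all }B\text{ and }t\in B\Big\}$$
fails with probability at most $8Me^{-2\iota}\le e^{-\iota}$.

**Lemma 3.** On $\mathcal G$, the following hold for every active block $B$, with $n=|B|$.

(a) The episodes really played by its challenger have regret at most $Z(B\cap\mathcal T)+2b(n)$.

(b) If it causes an upset in episode $t$, then $Z(B_t)>b(n)/2$.

(c) If $G_B(\max B)\le\psi(n)$ and $Z(B)>2b(n)$, then $\tau\le\max B$.

*Proof.* For (a), let $t$ be the last episode in which the challenger is live. Then $D_B(t)\ge-b(n)-1$. Hence $G_B(t)\le Z(B_t)+\frac32b(n)+1$, and $b(n)\ge2$.

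For (b), combine $D_B(t)>b(n)$ with $G_B(t)\ge0$.

For (c), $\psi(n)\le b(n)/2$ gives $D_B(t)\ge Z(B_t)-b(n)\ge-b(n)$ for all $t\in B$. The challenger is therefore not discarded early. If the trial reaches $\max B$, its score then exceeds $b(n)$. ∎

### A.2 Proof of Lemma 1

By (P) and tameness, $Z(W\cap I)\le\psi(N)$ with probability at least $3/4$. Condition on the labels and on an incumbent run with this property.

Among the blocks of length $n$, at most $\psi(N)/\psi(n)$ satisfy $Z(B\cap I)>b(n)/2$, because $b(n)/2\ge\psi(n)$. There are at most $q$ levels. The probability that any such block is active is therefore at most
$$\sum_n\alpha(n)\frac{\psi(N)}{\psi(n)}\le\frac18.$$
If none is active and $\mathcal G$ holds, Lemma 3(b) rules out an upset in $I$. The total failure probability is at most $\frac14+\frac18+e^{-\iota}\le\frac12$. ∎

### A.3 Proof of Lemma 2

**Step 1: reduction to the incumbent's own regret.** Since $1-e^{-g}\ge g/2$ on $[0,1]$, the process
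$$\exp\Big(\frac1{2q}\sum_{u=t_0}^tg_u-Z([t_0,t])\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_{t\in\mathcal T}g_t\le2q\big(Z(\mathcal T)+\iota\big).\tag{2}$$
This bounds the regret of all episodes that use the incumbent's recommendation.

Next, $X=\sum_{B\text{ active}}\psi(|B|)/\psi(N)$ is a sum of independent variables in $[0,1]$. Because $\psi(n)^2/n$ is nondecreasing,
$$\mathbb EX=\sum_n\frac Nn\cdot\frac{\psi(n)^2}{8q\,\psi(N)^2}\le\frac18.$$
Hence $\mathbb Ee^X\le e$, and $X\le\iota+1$ with probability at least $1-e^{-\iota}$.

Now sum Lemma 3(a) over the active blocks. Each episode lies in at most $q$ blocks. Together with (2), this bounds the regret of the trial by
$$3q\,Z(\mathcal T)+2q\iota+16\sqrt\iota\,(\iota+1)\,\psi(N).\tag{3}$$

**Step 2: large regret creates many heavy blocks.** Call $B$ *heavy* if $Z(B)>2b(|B|)$. We claim that every block satisfies
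$$Z(B)\le2b(|B|)+4\sum_{B'\subseteq B\text{ heavy}}b(|B'|).\tag{4}$$
This is immediate if $B$ is not heavy. A heavy block has length at least $2$. Apply (4) inductively to its two halves. Their first terms sum to $4b(|B|/2)\le4b(|B|)$, which is covered by the term $B'=B$.

An interval of length $\ell$ in $W$ is a disjoint union of blocks, with at most two from each level. Since $b(n/2)\le b(n)/\sqrt2$, their $b$-values sum to at most $7b(\ell)$.

Apply this and (4) to each interval $I_i\cap[t_0,\tau-1]$. Let $\mathcal H$ be the set of heavy blocks that lie inside some $I_i$ and end before $\tau$. Then
$$Z(\mathcal T)\le1+14\sum_ib(|I_i\cap\mathcal T|)+4\sum_{B\in\mathcal H}b(|B|).\tag{5}$$

**Step 3: the trial cannot survive many heavy blocks.** Condition on the labels and the incumbent's virtual run. This determines the heavy blocks. List those lying inside some $I_i$ as $B^1,B^2,\dots$, in order of their last episodes.

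Say that $B$ *succeeds* if it is active and $G_B(\max B)\le\psi(|B|)$. By (P) and tameness, the listed blocks succeed independently, each with probability at least $\frac34\alpha(|B|)$.

Let $k$ be the first index with $\sum_{l\le k}\alpha(|B^l|)\ge\frac43\iota$, if there is one. With probability at least $1-e^{-\iota}$, one of $B^1,\dots,B^k$ succeeds. On $\mathcal G$, Lemma 3(c) then gives $\tau\le\max B^k$, so $\mathcal H\subseteq\{B^1,\dots,B^{k-1}\}$.

Whether or not $k$ exists, we obtain $\sum_{B\in\mathcal H}\alpha(|B|)\le\frac43\iota$. Therefore
$$\sum_{B\in\mathcal H}b(|B|)=64q\sqrt\iota\,\psi(N)\sum_{B\in\mathcal H}\alpha(|B|)\le86\,q\,\iota^{3/2}\psi(N).$$
Substitute this into (5) and then (3), and use $q=O(\iota)$. We have used four events, each of which fails with probability at most $e^{-\iota}$. ∎

## Appendix B. Proof of Theorem 1

Fix a minimizing partition $\{I_i\}$, which is not random. There are at most $M$ trials. The bound of Lemma 2 therefore holds for all of them, except with probability $4Me^{-\iota}=\delta/2$.

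Call a trial a *false alarm* if it starts and is upset within the same $I_i$. By Lemma 1, the probability that some $J$ consecutive trials are all false alarms is at most $M2^{-J}\le\delta/2$. Exclude both failure events.

The resets cut $[M]$ into *cycles*. Every cycle but the last ends with $J$ consecutive upsets, so it is not contained in a single $I_i$. It follows that each $I_i$ meets at most two cycles.

Consider a cycle $\mathcal C$ whose largest parameter is $N^*$. It contains at most $J$ trials for each $N\in\{1,2,\dots,N^*\}$, and hence at most $Jq$ trials. Also $|\mathcal C|\ge N^*/2$, because $N$ doubles only after a completed trial. By the properties of a rate,
$$\sum_{\text{trials in }\mathcal C}\psi(N)\le4J\psi(N^*)\le8J\psi(|\mathcal C|)\le8J\sum_i\psi(|I_i\cap\mathcal C|).$$
By monotonicity,
$$\sum_{\text{trials in }\mathcal C}\ \sum_i\psi(|I_i\cap\mathcal T|)\le Jq\sum_i\psi(|I_i\cap\mathcal C|).$$
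Since $J,q=O(\iota)$, Lemma 2 bounds the regret on $\mathcal C$ by $O(\iota^{9/2})\sum_i\psi(|I_i\cap\mathcal C|)$. Summing over cycles counts each $I_i$ at most twice. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Lemma 4.** For every pseudometric $\rho$ and $\theta>0$, there is a partition of $[M]$ into intervals $I_i$ of radius at most $\theta/\sqrt{|I_i|}$ such that, for all $p\ge0$,
$$\sum_i\sqrt{|I_i|}\le\sqrt M+\sqrt2\,\big(\Delta^{(p)}(\rho)/\theta^p\big)^{\frac1{p+2}}M^{\frac{p+1}{p+2}}.$$

*Proof.* Choose the intervals from left to right, each as long as the radius condition allows. Let $\ell_1,\dots,\ell_k$ be their lengths and $a_1,\dots,a_k$ their first episodes.

For $i<k$, maximality gives some $m_i\in(a_i,a_{i+1}]$ with $\rho(a_i,m_i)>\theta/\sqrt{2\ell_i}$. These pairs do not overlap, so
$$\sum_{i<k}\ell_i^{-p/2}\le2^{p/2}\Delta^{(p)}(\rho)/\theta^p.$$
Hölder's inequality gives
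$$\sum_{i<k}\sqrt{\ell_i}\le M^{\frac{p+1}{p+2}}\Big(\sum_{i<k}\ell_i^{-p/2}\Big)^{\frac1{p+2}}.$$
The last interval adds at most $\sqrt M$. ∎

**Proof of Theorem 3.** By Markov's inequality, the intervals of Lemma 4 are tame. Apply Theorem 1. ∎

**Proof of Theorem 2.** We show that every interval $I$ of $\rho_{\rm Hel}$-radius at most $\epsilon=1/(12\sqrt{|I|})$ is tame.

Run $\mathsf A_n$ on $k\le\min\{n,|I|\}$ episodes of $I$. Compare this with a run on the same contexts under the fixed model $E^\circ=E_{\min I}$. Given any common history, the two laws of the next feedback have affinity $\int\sqrt{dP\,dP'}\ge1-\epsilon^2$. Integrating backwards over the episodes, the two transcript laws have affinity at least $(1-\epsilon^2)^k\ge1-k\epsilon^2$. Their total variation distance is thus at most $\sqrt{2k}\,\epsilon\le1/8$.

Under $E^\circ$, the sum of the $E^\circ$-gaps is at most $8\psi_0(n)$ with probability at least $7/8$. In the true run, the same event therefore has probability at least $3/4$. Each true gap differs from the $E^\circ$-gap by at most $2\sqrt2\,\epsilon$. These differences add at most $\sqrt n/4\le\psi_0(n)$, which proves tameness for $\psi=9\psi_0$.

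In particular, the $L$ stationary pieces are tame. Every rate satisfies $\psi(\ell)\le\psi(M/L)(1+\ell L/M)$, so their $\psi$-values sum to at most $2L\psi(M/L)$. This gives the first bound. The second follows from Theorem 1 and Lemma 4 with $\theta=1/12$. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $n=\lfloor M/L\rfloor$, and choose $L$ pieces of length $n$ in order. Once the earlier pieces are fixed, the algorithm's behavior on the next piece defines a randomized algorithm for the stationary problem, because the earlier pieces can be simulated internally. Some model and context sequence therefore force expected regret arbitrarily close to $\mathfrak R(n)$, or larger, on that piece.

These choices depend on the algorithm but not on its realized play. Extend the last piece to episode $M$. ∎

**Proof of Theorem 5.** The construction uses additive secret sharing. Let the actions be $\mathbb Z_{4M}$, and let $k=\lceil\log_2(4M)\rceil+1$, so that $k!\ge4M$.

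A model consists of an integer $w\ge C^2$ and shares $z_1,\dots,z_k\in\mathbb Z_{4M}$. In the first step, the action $a^\star=z_1+\dots+z_k$ earns $C/\sqrt w$, and all other actions earn $0$. Whatever the action, with probability $1/w$ the next state is $(i,z_i)$ for a uniform $i\in[k]$. Otherwise it is a blank state. The second step has no reward, and $Y$ is the first reward.

*Stationary regret.* Wait until all shares have been seen, and then play their sum. The expected wait is at most $wk(1+\ln k)$. The expected regret is therefore at most
$$\frac C{\sqrt w}\min\{n,\ wk(1+\ln k)\}\le C\sqrt{k(1+\ln k)\,n}.$$

*The drifting sequence.* Let $w=\lceil(M/v)^{2/(p+2)}\rceil$, which is at least $C^2$. Draw $a^\star$ uniformly. Every $w$ episodes, draw fresh shares uniformly subject to their sum being $a^\star$.

There are at most $M/w$ changes. Any two of these models have total variation distance and squared Hellinger distance at most $1/w$. Hence $\Delta^{(p)}(\rho_{\rm Hel})\le Mw^{-(p+2)/2}\le v$. The claims about $L$ and $\Delta_{\rm TV}$ follow in the same way.

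*Regret.* A period of $w$ episodes contains $k$ or more nonblank states with probability at most $\binom wkw^{-k}\le1/k!$. With probability at least $3/4$, no period does. Condition on such a pattern of times and indices. The revealed shares are then independent of $a^\star$.

Consider the run in which every reward is replaced by $0$. Its $M$ first-step actions are independent of $a^\star$, so they all miss $a^\star$ with probability at least $3/4$. In that case it coincides with the true run. Since $w\le2(M/v)^{2/(p+2)}$,
$$\mathbb E\,\mathcal R\ge\frac9{16}\cdot\frac{CM}{\sqrt w}\ge\frac13\,C\,v^{\frac1{p+2}}M^{\frac{p+1}{p+2}}.$$
By averaging, some fixed sequence attains this bound. ∎

## Appendix E. Proofs for Sections 7 and 8

**Proof of Corollary 1(a).** We verify the hypothesis of Theorem 3 with $\theta=d$ by adapting the analysis of Jin et al. (2020). Let $I$ have radius at most $\zeta=d/\sqrt{|I|}$, and let $(r^\circ,P^\circ)$ be its first model. Run LSVI-UCB on $k\le\min\{n,|I|\}$ episodes of $I$.

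Before each episode and for $h=H,\dots,1$, the algorithm uses its recorded step-$h$ samples $(\phi_u,r_u,s_u')$ to compute
$$\Lambda=\mathrm{Id}+\sum_u\phi_u\phi_u^\top,\qquad w=\Lambda^{-1}\sum_u\phi_u\big(r_u+V_{h+1}(s_u')\big).$$
It clips $\langle\phi,w\rangle+\beta\|\phi\|_{\Lambda^{-1}}$ to $[0,H]$ to obtain $Q_h$, sets $V_h=\max_aQ_h$, and acts greedily.

Write $r_h^\circ+P_h^\circ V_{h+1}=\langle\phi,w^\circ\rangle$. Then
$$\Lambda(w-w^\circ)=-w^\circ+\sum_u\phi_u\xi_u+\sum_u\phi_ue_u.$$
Here $\xi_u$ is $V_{h+1}(s_u')$ minus its mean under the kernel of episode $u$, and the drift error satisfies $|e_u|\le H\zeta$. We bound the three terms in the $\Lambda^{-1}$-norm.

- The first is at most $2H\sqrt d$.
- With probability at least $1-1/n$, the second is $O(dH\sqrt{\log(2\beta dnH)})$ for all episodes and steps. This is the uniform self-normalized bound of Jin et al. (Lemmas B.2, D.4 and D.6). It holds for any adapted samples centered by their conditional means.
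- The third is at most $\|e\|_2\le H\zeta\sqrt k\le dH$, because $\Phi(\mathrm{Id}+\Phi^\top\Phi)^{-1}\Phi^\top\preceq\mathrm{Id}$ for every matrix $\Phi$.

Choose $\beta=\widetilde O(dH)$ larger than their sum. Backward induction then gives $V_h\ge V_h^{\circ,\star}$ and
$$Q_h\le r_h^\circ+P_h^\circ V_{h+1}+2\beta\|\phi\|_{\Lambda^{-1}}.$$

Now telescope along the trajectory of episode $m$. Replacing $(r^\circ,P^\circ)$ by the true model costs at most $H\zeta$ in total. Likewise, $V_1^{m,\star}\le V_1^{\circ,\star}+H\zeta$. The regret of the episode is thus at most
$$2H\zeta+2\beta\,\mathbb E\sum_h\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}.$$
For each $h$, the elliptical potential bound says that these norms sum over the episodes to at most $\sqrt{2dn\ln(1+n)}$. Also $k\zeta\le d\sqrt n$, and the failure event adds at most $H$.

The expected regret is therefore $\widetilde O(d^{3/2}H^2\sqrt n)$. Apply Theorem 3 with $p=0$ and $p=1$, after dividing returns by $H$. ∎

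**Proof of Corollary 1(b).** We use the single-epoch bound in the proof of Theorem 2 of Mao et al. (2020). On $k$ episodes with oblivious initial states and total variation $\Delta'$, their Hoeffding Q-learning has, with high probability and without knowing $\Delta'$, regret
$$\widetilde O\big(SAH^3+\sqrt{SAH^5k}+kH^2\Delta'\big).$$
Regret is also at most $Hk$, and $\min\{Hk,SAH^3\}\le\sqrt{SAH^4k}$, so the first term can be dropped.

Apply Theorem 3 to the pseudometric given by the variation accumulated between two episodes. Take $\theta=\sqrt{SAH}$ and, after dividing returns by $H$, $C=\widetilde O(\sqrt{SAH^3})$. ∎

**Proof of Corollary 2(a).** The base algorithm combines Exp4 (Auer et al. 2002) with design-based exploration (Bubeck et al. 2012). Take a $1/n$-net $\mathcal N$ of the unit ball, with $|\mathcal N|\le(3n)^d$. Expert $w\in\mathcal N$ recommends an available action $a_w$ that maximizes $\langle a,w\rangle$.

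Set $\eta=\sqrt{\ln(3n)/(4n)}$ and $\gamma=\eta d$. We may assume $\gamma\le1/2$, since otherwise the trivial bound $2n$ suffices. Maintain exponential weights $\nu$ on $\mathcal N$ with learning rate $\eta$. With probability $1-\gamma$, follow an expert drawn from $\nu$. Otherwise, sample from a G-optimal design on $\{a_w\}$.

Let $\Sigma$ be the second-moment matrix of the played action $a$, and let $y$ be the observed reward. The estimates $\hat y(w)=a_w^\top\Sigma^+a\,y$ are unbiased. By the Kiefer–Wolfowitz theorem, $|\hat y(w)|\le d/\gamma=1/\eta$. Moreover,
$$\mathbb E\sum_w\nu(w)\hat y(w)^2\le\frac d{1-\gamma}\le2d.$$
The standard exponential-weights inequality bounds the expected regret against every expert by
$$\frac{\ln|\mathcal N|}\eta+2\eta dn+2\gamma n\le4d\sqrt{n\ln(3n)}.$$

Take $\rho(m,m')=\|\vartheta_m-\vartheta_{m'}\|$, and let $I$ have radius at most $d/\sqrt{|I|}$. The expert nearest to $\vartheta_{\min I}$ has gap at most $2(1/n+d/\sqrt{|I|})$ in each episode of $I$. Its total gap on at most $n$ of these episodes is at most $2+2d\sqrt n$. After rescaling rewards to $[0,1]$, Theorem 3 applies with $\theta=d$ and $C=\widetilde O(d)$. ∎

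**Proof of Corollary 2(b).** Replace each reward $Y$ by a Bernoulli variable with mean $\frac14+\frac Y2$. This halves all gaps and makes the feedback law depend only on $\mu_m$.

For $u,u'\in[\frac14,\frac34]$, we have $D_{\rm Hel}(\mathrm{Ber}(u),\mathrm{Ber}(u'))\le|u-u'|$. Hence $\Delta_{\rm Hel}\le\Delta/2$.

With the aggregating algorithm as its regression oracle, SquareCB has stationary regret $\widetilde O(\sqrt{An\log|\mathcal F|})$ on the class $\frac14+\frac12\mathcal F$, for arbitrary contexts (Foster and Rakhlin 2020). Apply Theorem 2 with $p=0$ and $p=1$. ∎
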